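# Three-Phase Routing: Near-Optimal Throughput for Symmetric Hose Traffic in Planar Backbones

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-phase routing carries symmetric hose traffic over preconfigured tunnels. It is guaranteed half the throughput $\lambda_{\rm OPT}$ of the best scheme that may reroute for every traffic matrix. This benchmark is coNP-hard to compute in general, and to our knowledge no approximation factor below two was known even for planar networks. We remove the factor of two for symmetric hose traffic in undirected networks that exclude a fixed graph $K_{3,h}$ as a minor. These include planar and bounded-genus networks. Our scheme replaces each intermediate node by a core with a bounded number of gateways. Nodes reach the gateways in fixed proportions, and only the routing between gateways adapts to traffic. For every fixed $\epsilon>0$, we compute in polynomial time such a routing with throughput at least $(1-\epsilon)\lambda_{\rm OPT}$. This gives polynomial time approximation schemes for $\lambda_{\rm OPT}$ and for minimum cost capacity design. On planar networks, all tunnels can have fixed routes and bandwidths, and the number of routers that a packet visits depends only on $\epsilon$. Among minor-closed classes, excluding some $K_{3,h}$ is also necessary for the scheme to approach $\lambda_{\rm OPT}$. The constants are very large, so the results are structural rather than immediately practical.**

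***Index Terms*—Approximation scheme, dynamic routing, hose traffic model, IP-over-optical, planar networks, two-phase routing.**

## I. Introduction

A backbone is provisioned before its traffic is known, and the traffic keeps changing afterwards. The hose model [2], [3] records what an operator can still rely on: the total rate at each node is limited by its access capacity. Kodialam, Lakshman, Orlin, and Sengupta [1] study *two-phase routing* for this model. All traffic passes through intermediate nodes in fixed proportions. Hence, a source can forward a packet without knowing its destination, and the optical layer never needs to be reconfigured.

They compare the scheme with the throughput $\lambda_{\rm OPT}$ of the best traffic-dependent routing. With equal ingress and egress bounds, two-phase routing attains at least $\lambda_{\rm OPT}/2$ [4]. It did much better on the topologies tested in [1], but $\lambda_{\rm OPT}$ had to be bounded heuristically there. Two questions remain. Can the benchmark be computed accurately on the kind of graph that fiber maps form? Does approaching it require a reconfigurable optical layer, or router processing at every hop?

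We answer both for undirected planar networks with symmetric traffic, using a generalization that we call *three-phase routing*. Our results for symmetric traffic are as follows.

- On networks without a $K_{3,h}$ minor, for fixed $h$ and $\epsilon$, a three-phase routing with throughput at least $(1-\epsilon)\lambda_{\rm OPT}$ can be computed in polynomial time (Theorem 2). The cheapest capacity vector that supports traffic-dependent routing can be approximated equally well (Theorem 1).
- On planar networks, the same guarantees hold with a completely static optical layer and a number of router hops independent of network size.
- On the graphs $K_{3,h}$ themselves, the efficiency of the scheme with a bounded number of gateways can be as low as $9/11+o(1)$ as $h\to\infty$ (Theorem 3). This determines the minor-closed classes on which the scheme approaches the optimum.

The main idea is that nodes with small traffic bounds need no adaptivity. After a cheap modification, the network consists of a bulk and many small pockets, each attached to at most two gateways. Inside a pocket, an optimal design may share links among its nodes in complicated ways. We show that this sharing is worth almost nothing: private tunnels with fixed split ratios, together with one trunk between the gateways, do nearly as well.

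Section II gives the model, and Section III explains why earlier methods do not suffice. Section IV describes the scheme. Sections V and VI give the linear programs and the algorithm. Section VII treats other topologies, Section VIII discusses related work, and Section IX concludes. All theorems are proved in the Appendix.

### A. Notation

The network $G=(N,E)$ is connected and undirected, with $n$ nodes, $m$ links, and capacities $u_e>0$. For link lengths $w$, the shortest path distance is $d_w$, and the *cost* of a capacity vector $x$ is $w\cdot x$. The set of links leaving $X\subseteq N$ is $\partial X$. We write $x(F)$ and $R(X)$ for sums over sets. Numerical inputs are rational.

## II. Traffic Model and Throughput

Node $i$ has a bound $R_i\ge0$ and is a *terminal* if $R_i>0$. There are at least two terminals, and we scale so that $R(N)=1$. Let $\mathcal T$ be the set of symmetric nonnegative matrices $T=[t_{ij}]$ with $\sum_jt_{ij}\le R_i$ for all $i$. Diagonal entries need no routing. A vector $x$ *routes* $T$ if it supports simultaneous fractional flows of $t_{ij}$ between all pairs $i<j$. By linear programming duality, this holds exactly when

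$$\tfrac12\sum_{i,j}t_{ij}\,d_\ell(i,j)\le \ell\cdot x\qquad\text{for all lengths }\ell\ge0.\tag{1}$$

We call $x$ *robust* if it routes every $T\in\mathcal T$. Then $\lambda_{\rm OPT}$ is the largest $\lambda$ for which $u/\lambda$ is robust.

This is the usual symmetric hose model. It describes two-way connections over duplex links. After symmetrization, it also describes arbitrary matrices with equal ingress and egress bounds when the two directions of a link share its capacity. The model of [1] further allows nonsymmetric matrices on separately capacitated directions. We do not cover that case.

Every robust $x$ satisfies

$$x(\partial X)\ge R(X)\quad\text{whenever }R(X)\le\tfrac12,\tag{2}$$

$$\min_{r\in N}\sum_iR_i\,d_w(r,i)\le2\,w\cdot x\quad\text{for all }w\ge0.\tag{3}$$

For (2), spread the traffic of $X$ proportionally over its complement. For (3), apply (1) to $t_{ij}=R_iR_j$. Inequality (3) is the source of the known factor of two.

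## III. Related Routing Methodologies

Oblivious schemes, including two-phase routing and direct routing along fixed paths, cannot approach $\lambda_{\rm OPT}$ even on a triangle. Before scaling, take $R_i=1$ and $u_e=1/2$. Every matrix satisfies the cut condition, which suffices on a triangle, so $\lambda_{\rm OPT}\ge1$. By averaging over symmetries, an optimal oblivious scheme may be assumed to send the same fraction $f$ of each demand directly. One unit demand then loads a link by $f$, and three demands of $1/2$ load it by $1-f/2$. The throughput is therefore at most $3/4$.

Fully dynamic routing has no such loss. However, its natural linear program has a scenario for each of the exponentially many vertices of $\mathcal T$, and its paths and their bandwidths change with traffic. We seek a scheme that adapts in a bounded number of places, using a bounded number of measurements in each.

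## IV. Overview of Three-Phase Routing

A *plan* consists of the following.

- A set $S\subseteq N$ of *gateways*.
- For each terminal $i$, a distribution $\beta_i$ on $S$, and an *access tunnel* of bandwidth $R_i\beta_i(g)$ along a fixed path to each $g\in S$.
- A capacity vector $y$, the *core*. For every $T\in\mathcal T$, it must support simultaneous flows, one for each pair $i<j$, with supplies $t_{ij}\beta_i$ and demands $t_{ij}\beta_j$.

Traffic from $i$ to $j$ is routed in three phases.

- **Phase 1:** The source splits it among the gateways according to $\beta_i$, whatever its destination.
- **Phase 2:** The core moves it from distribution $\beta_i$ to distribution $\beta_j$.
- **Phase 3:** The gateways deliver it over the access tunnels of $j$.

The tunnel between $i$ and $g$ carries at most $R_i\beta_i(g)$. Hence, the total capacity vector of a plan, counting access and core, is robust.

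A plan has a *$k$-router core* if $y$ consists of tunnels with fixed routes and bandwidths among at most $k$ nodes that include $S$, and the Phase 2 flows run on this overlay. The optical layer is then static, and a packet is processed by at most $k$ intermediate routers.

A *three-phase routing* is a family of plans with capacity vectors $x^p$ and weights $\alpha_p\ge0$ such that $\sum_p\alpha_px^p\le u$. Every demand is divided among the plans in proportion to their weights, so the throughput is $\sum_p\alpha_p$. Two-phase routing is the case of one gateway per plan.

## V. Linear Programming Formulation

Fix lengths $w>0$, and write $d=d_w$. A *template of order $k$* specifies a set $S$ of at most $k$ gateways, a positive integer $q\le k$, and budgets defined as follows. A *profile* is a distribution on $S$ supported on at most two gateways, with values that are multiples of $1/q$. Let $\Theta$ be the set of profiles. Each $\theta\in\Theta$ has a budget $\mu_\theta\ge0$ that is a multiple of $1/(q|\Theta|)$, and $\sum_\theta\mu_\theta\le2$.

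Let $\mathcal M$ be the polytope of symmetric nonnegative $\Theta\times\Theta$ matrices with row sums at most $\mu_\theta$. The template defines a linear program in variables $\sigma,y\ge0$ and flow variables:

$$\text{minimize}\quad\sum_{i,\theta}R_i\sigma_{i\theta}\sum_{g\in S}\theta(g)\,d(i,g)+w\cdot y$$

subject to

$$\sum_\theta\sigma_{i\theta}=1\quad\forall i,\qquad\sum_iR_i\sigma_{i\theta}\le\mu_\theta\quad\forall\theta,\tag{4}$$

and the following condition for every vertex $M$ of $\mathcal M$:

$$y\text{ supports simultaneous flows with net supplies }M_{\theta\theta'}(\theta-\theta'),\text{ one per unordered pair.}\tag{5}$$

In the *overlay version*, the template also names a set of at most $k$ routers containing $S$. The vector $y$ and the flows then live on the complete graph on these routers, with lengths $d$.

Every feasible solution gives a plan of the same cost. Put $\beta_i=\sum_\theta\sigma_{i\theta}\theta$, and lay all tunnels on shortest paths. For $T\in\mathcal T$, the aggregate matrix $M_{\theta\theta'}=\sum_{i,j}t_{ij}\sigma_{i\theta}\sigma_{j\theta'}$ lies in $\mathcal M$. By convexity, (5) holds for it. The pair $i,j$ takes $t_{ij}\sigma_{i\theta}\sigma_{j\theta'}$ units of the flow from $\theta$ to $\theta'$. Thus the core needs to know only $M$, whose size is independent of $n$.

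For fixed $k$, there are polynomially many templates and each program has polynomial size. The best solution over all templates can therefore be found in polynomial time.

*Theorem 1:* For every $h\ge3$ and $\epsilon>0$, there is a $k$ with the following property. Let $G$ have no $K_{3,h}$ minor, let $w>0$, and let $x$ be robust. Then some template of order $k$ has a solution of cost at most $(1+\epsilon)\,w\cdot x$. If $G$ is planar, this also holds for the overlay version.

Planar graphs exclude $K_{3,3}$, and graphs of orientable genus $g$ exclude $K_{3,4g+3}$. The first statement therefore covers networks drawn with a bounded number of crossings.

## VI. Approximation Algorithm

We combine plans by the packing method of Garg and Könemann [5], as [1] does for single intermediate nodes. Let $0<\epsilon<1$, let $k$ be given by Theorem 1, and put $\Gamma=\lceil\epsilon^{-2}\ln 2m\rceil$.

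> **Algorithm PACK-PLANS**
>
> Set $w_e\leftarrow1/u_e$ and $load_e\leftarrow0$ for all $e$.
>
> While $\max_e load_e/u_e<\Gamma$:
>
> 1. Solve the programs for all templates of order $k$. Let $p$ be the cheapest plan obtained.
> 2. Record $p$ with weight $\alpha_p\leftarrow\min\{u_e/x_e^p:x_e^p>0\}$.
> 3. For all $e$, add $\alpha_px_e^p$ to $load_e$ and multiply $w_e$ by $1+\epsilon\alpha_px_e^p/u_e$.
>
> Divide all weights $\alpha_p$ by $scale=\max_e load_e/u_e$, and output the plans.

*Theorem 2:* Fix $h\ge3$ and $0<\epsilon<1$. On networks without a $K_{3,h}$ minor, Algorithm PACK-PLANS runs in polynomial time. It returns a three-phase routing with at most $k$ gateways per plan and throughput between $(1-3\epsilon)\lambda_{\rm OPT}$ and $\lambda_{\rm OPT}$. On planar networks, the overlay version gives the same guarantee, and every plan has a $k$-router core.

The degree of the polynomial depends on $h$ and $\epsilon$. Our bound on $k$ is an iterated exponential in $1/\epsilon$.

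## VII. Throughput Efficiency on Other Topologies

The excluded minor is needed for the scheme itself, and not only for our analysis.

*Theorem 3:* Let $h\ge k\ge1$. There are capacities and symmetric hose bounds on $K_{3,h}$ for which every three-phase routing with at most $k$ gateways per plan has throughput at most

$$\frac{9}{11-6k/h}\,\lambda_{\rm OPT}.$$

A minor-closed class either omits some $K_{3,h}$ or contains them all. Theorems 2 and 3 therefore give a characterization.

*Corollary:* A minor-closed class omits some $K_{3,h}$ if and only if, for every $\epsilon>0$, a bounded number of gateways per plan achieves $(1-\epsilon)\lambda_{\rm OPT}$ on all symmetric hose instances in the class.

## VIII. Related Work

Routing through intermediate nodes goes back to Valiant [6]. The factor of two for symmetric hose traffic appears in [2], [7] for cost and in [4] for throughput. Goyal, Olver, and Shepherd [8] proved that a tree is optimal among single-path oblivious designs.

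Dynamic hose design is coNP-hard in general [7], [9]. For arbitrary traffic polytopes, Räcke's routing [10] gives an $O(\log n)$ approximation, and Al-Najjar, Ben-Ameur, and Leguay [11] exclude every constant factor unless P = NP. They also give a general reduction from congestion to linear cost, of which the step from Theorem 1 to Theorem 2 is an instance. Their paper surveys multi-static, affine, and other partly adaptive routings. We know of no guarantee for those methods that approaches $\lambda_{\rm OPT}$ on planar networks in polynomial time.

Several of our tools are standard. Lemma 2 uses the neighborhood counting familiar from protrusion decompositions [12]. Lemma 4 uses the connection between quadratic minimization and nested minimum cuts [13], [14], and the sum-and-difference device of two-commodity flow [15]. Lemma 6 is a statement about flow sparsifiers. Sparsifiers for terminals on one face appear in [16], [17], and limits of contraction in general graphs appear in [18]. We need a cost-preserving version, which we prove using portals and the decomposition of circular metrics [19]. The central new step is Lemma 5, which reduces arbitrarily many terminals to a bounded core with oblivious access.

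## IX. Conclusion

For symmetric hose traffic in planar networks, nearly all of the throughput of fully dynamic routing is available with fixed tunnels and a bounded number of router hops. That throughput can also be computed to any fixed accuracy in polynomial time. We do not know whether $k$ can be made polynomial in $1/\epsilon$, whether exact computation is hard in the planar symmetric case, or whether the results extend to nonsymmetric matrices on duplex links.

## Appendix

We use three published results.

- **(F1)** [20] For every $h$ there is a constant $C_h$ with the following property. Given a graph without a $K_{3,h}$ minor, lengths $w$, capacities $x$, and $\delta>0$, the nodes can be partitioned into sets of $d_w$-diameter at most $\delta$ so that the links between different sets have total capacity at most $C_h(w\cdot x)/\delta$.
- **(F2)** [21] For every $h$ and $j\ge2$, the vertices of a graph without a $K_{3,h}$ minor can be partitioned into $j$ sets such that deleting any one set leaves treewidth bounded in terms of $h$ and $j$.
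- **(F3)** [22] In a planar network, demands between nodes of one face can be routed fractionally if and only if no cut has more demand than capacity.

### A. Proof of Theorem 1: The General Statement

Assume $\epsilon\le1$, and scale $w$ so that $w\cdot x=1$. We construct a solution of cost at most $1+15\epsilon$, and one of cost at most $1+16\epsilon$ for the planar overlay version. Replacing $\epsilon$ by $\epsilon/16$ gives the theorem. The construction is used only in the analysis.

By (3), there is a node $r$ with $\sum_iR_id(r,i)\le2$. Put

$$\Lambda=4e^{1/\epsilon},\quad\delta=\epsilon e^{-1/\epsilon},\quad\gamma=\frac{\epsilon}{\Lambda},\quad q(s)=\left\lceil\frac{5s^2\Lambda}{\epsilon}\right\rceil,\quad\tau(s)=\frac1{4s^2q(s)^2}.$$

A *virtual network* is a capacitated graph whose vertices are placed at nodes of $G$. Several vertices may share a place. The length of an edge is the distance between the places of its ends, and the cost is the sum of capacity times length. Laying the edges on shortest paths gives a capacity vector on $G$ of the same cost that supports the same flows.

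*Lemma 1:* Give each link $e$ at most $j$ intervals, each of length at most $w_e$. For any capacities $x'$ and any $0<A<B$, there is a $\rho\in[A,B]$ such that the links having an interval that contains $\rho$ have total capacity at most $j(w\cdot x')/(\rho\ln(B/A))$.

*Proof:* The integral of this total capacity over $\rho$ is at most $j(w\cdot x')$. This is also the integral of the stated bound over $[A,B]$. ∎

*Lemma 2:* Fix $h$, positive numbers $\Omega,\gamma$, and a positive function $\bar\tau$ on the nonnegative integers. There is a $K$ with the following property. Let $H$ have no $K_{3,h}$ minor and have nonnegative vertex weights of total at most $\Omega$. Then there are disjoint vertex sets $Z,Y$ such that:

- $|Z|\le K$, and $Y$ has weight at most $\gamma$;
- every component of $H-Z-Y$ has weight at most $\bar\tau(|Z|)$ and at most two neighbors in $Z$.

*Proof:* By (F2), deleting a set $Y_0$ of weight at most $\gamma/3$ leaves a graph $H'$ of bounded treewidth $b$.

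For any $\kappa>0$, deleting at most $(b+1)\Omega/\kappa$ vertices of $H'$ leaves components of weight at most $\kappa$. To see this, root a tree decomposition and take a deepest bag whose subtree holds remaining weight more than $\kappa$. Delete that bag, set the subtree aside, and repeat.

Start with $Z_0=\emptyset$. Obtain $Z_{l+1}$ by adding to $Z_l$ such a separator for

$$\kappa_l=\min\left\{\bar\tau(|Z_l|),\ \frac{\gamma}{3h(|Z_l|+1)^3}\right\}.$$

By induction, $|Z_l|$ is bounded in terms of $l$ and the fixed data. The sets $Z_{l+1}\setminus Z_l$ are disjoint, so one with $l<\lceil3\Omega/\gamma\rceil$ has weight at most $\gamma/3$. Put $Z=Z_l$.

No three vertices of $Z$ are all adjacent to each of $h$ different components of $H'-Z_{l+1}$, since that would give a $K_{3,h}$ minor. Hence, at most $h|Z|^3$ components have three or more neighbors in $Z$, and together they weigh at most $\gamma/3$. Let $Y$ consist of these components, $Y_0$, and $Z_{l+1}\setminus Z_l$. ∎

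*Lemma 3:* There is a virtual network $\mathcal A$ of cost at most $1+14\epsilon$ that has a vertex for each terminal, placed at that terminal, and routes every $T\in\mathcal T$ between these vertices. Denote its capacities again by $x$. Its vertices are partitioned into a *bulk* and *pockets* so that:

(a) The bulk contains a set $S$ of $s$ gateways, placed at distinct nodes within distance $\Lambda$ of $r$. The number $s$ is bounded in terms of $h$ and $\epsilon$.

(b) Each pocket is assigned one or two gateways, and every edge leaving it ends at one of them.

(c) Every terminal lies in a pocket, and $x(\partial X)\ge R(X)$ for every subset $X$ of a pocket.

(d) A pocket $L$ with two gateways has $R(L)\le\tau(s)$.

*Proof:* *Far nodes.* Apply Lemma 1 to the intervals spanned by $d(r,\cdot)$ on the links. This gives $\rho_1\in[4,\Lambda]$ such that $O=\{v:d(r,v)>\rho_1\}$ satisfies $\rho_1x(\partial O)\le\epsilon$. Also $R(O)\le2/\rho_1\le1/2$. Make $O$ a pocket with gateway $r$.

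*Clusters.* Take the partition of (F1), remove $O$, and split the parts into connected components. Call these *clusters*. Contracting them in $G-O$ gives a minor $H$ of $G$. Weight each cluster $C$ by $R(C)$ plus the capacity of its links to other clusters. The total weight is at most $1+2C_h/\delta$.

Apply Lemma 2 with $\bar\tau(j)=\tau(j+1)$. The gateways are $r$ and one *center* chosen in each cluster of $Z$. They all lie within distance $\rho_1$ of $r$.

*Small pockets.* For a component $J$ of $H-Z-Y$, let $V_J$ be the union of its clusters. Its gateways are the centers of its neighbors in $Z$, or $r$ if it has none. Let $f_J(v)$ be the distance from $v$ to the nearest of these gateways.

To each link with one end in $V_J$ and the other in $V_J$ or in a cluster of $Z$, give the interval spanned by $f_J$ on its ends. No link receives two intervals. By Lemma 1, there is a $\rho\in[\delta,\epsilon]$ for which the links whose interval contains $\rho$ have capacity at most $\epsilon/\rho$. Make $L_J=\{v\in V_J:f_J(v)>\rho\}$ a pocket. Since $s\le|Z|+1$ and $\tau$ is decreasing, (d) holds.

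*Rewiring.* Create a new vertex for each gateway. These vertices and all nodes outside the pockets form the bulk. Keep the links inside a pocket or inside the bulk. Every other link is of one of the following kinds, and is replaced by a path of the same capacity.

1. It joins $O$ to a node $v\notin O$. The path goes from $O$ to the gateway $r$, then to a gateway of the pocket of $v$ if there is one, and then to $v$. Its length exceeds that of the link by at most $4\rho_1$. The total increase in cost is at most $4\epsilon$.
2. It joins $L_J$ to a cluster of $Y$. The path goes through a gateway of $J$ and has length at most $4\Lambda$. These links have capacity at most $\gamma$, so the increase is at most $4\epsilon$.
3. It joins $v\in L_J$ to a node $v'$ in $V_J\setminus L_J$ or in a cluster of $Z$. Then $f_J(v')\le\rho<f_J(v)$. The path goes through the gateway of $J$ nearest to $v'$, which adds at most $2\rho$ to the length. The increase is at most $2\epsilon$.

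Rewiring preserves all routings. It also preserves $x(\partial X)$ for every subset $X$ of a pocket. Each pocket has $R$-value at most $1/2$, so (2) gives the inequality in (c).

*Terminals in the bulk.* For each such terminal $i$, let $g$ be a nearest gateway. Move the terminal to a new vertex $\hat\imath$ placed at $i$, and add edges $\hat\imath g$ and $gi$ of capacity $R_i$. Make $\{\hat\imath\}$ a pocket with gateway $g$. Routability is preserved, and (c) now holds in full.

Here $d(i,g)\le\epsilon$ unless $i$ lies in a cluster of $Y$, in which case $d(i,g)\le\Lambda$. The increase in cost is at most $2\epsilon+2\Lambda\gamma=4\epsilon$. ∎

For a function $f$ on a pocket $L$ and its gateways, let $V(f)=\sum x_{vv'}|f(v)-f(v')|$, summed over the edges meeting $L$. If $f\ge0$ vanishes at the gateways, integrating (c) over the level sets of $f$ gives

$$V(f)\ge\sum_{i\in L}R_if(i).\tag{6}$$

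If $L$ has one gateway $a$, set $\beta_i(a)=1$ for its terminals. By (6) with $f=d(\cdot,a)$, the edges meeting $L$ cost at least $\sum_{i\in L}R_id(i,a)$.

For two gateways, we use the next lemma. Fix an order on $S$, and put

$$\chi(z,\xi)=(1-z)\xi+z(1-\xi).$$

*Lemma 4:* Let $L$ have gateways $a<b$. There are a number $c_L\ge0$ and a function $z:L\cup\{a,b\}\to[0,1]$, with $z_a=0$ and $z_b=1$, such that:

(i) For every nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$,
$$V(\psi\circ z)=c_L+\sum_{i\in L}R_i\,\chi(z_i,\psi(z_i)).$$

(ii) The edges meeting $L$ cost at least
$$c_L\,d(a,b)+\sum_{i\in L}R_i\big[(1-z_i)d(i,a)+z_id(i,b)\big].$$

*Proof:* Let $\mathcal F$ be the set of functions $f:L\cup\{a,b\}\to[0,1]$ with $f_a=0$ and $f_b=1$. Let $z$ minimize the convex function $V(f)+\sum_iR_i(f_i^2-f_i)$ over $\mathcal F$. By first-order optimality, $z$ also minimizes $V(f)+\sum_iR_i(2z_i-1)f_i$. Up to an additive constant, this is

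$$\Phi(f)=V(f)-\sum_iR_i\chi(z_i,f_i).$$

Put $c_L=\Phi(z)=\min_{\mathcal F}\Phi$.

Every $f\in\mathcal F$ satisfies $\Phi(f)=\int_0^1\Phi(\mathbf 1[f>\xi])\,d\xi$. For $f=z$, the integrand is a right-continuous step function that is never below $c_L$. Hence, it equals $c_L$ for all $\xi\in[0,1)$. Each set $\{\psi\circ z>\xi\}$ with $\xi\in[0,1)$ is one of these level sets of $z$. This proves (i).

Next, let $X=\{0<z<1\}$. Apply (i) to $\mathbf 1[z>0]$ and $\mathbf 1[z=1]$, and add. This gives

$$2c_L+R(X)=V(\mathbf 1[z>0])+V(\mathbf 1[z=1])\ge x(\partial X)\ge R(X),$$

so $c_L\ge0$.

For (ii), write

$$d(v,a)=\zeta(v)+d(a,b)f(v),\qquad d(v,b)=\zeta(v)+d(a,b)(1-f(v)).$$

These equations determine $f$ and $\zeta$. By the triangle inequality, $f\in\mathcal F$ and $\zeta\ge0$, and $\zeta$ vanishes at $a$ and $b$. The length of an edge $vv'$ is at least the change in either distance, and hence at least

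$$|\zeta(v)-\zeta(v')|+d(a,b)\,|f(v)-f(v')|.$$

So the cost is at least $V(\zeta)+d(a,b)V(f)$. Applying (6) to $\zeta$ and $\Phi(f)\ge c_L$ to $f$ gives (ii). ∎

For the terminals of such a pocket, set $\beta_i(a)=1-z_i$ and $\beta_i(b)=z_i$. Write $q=q(s)$ and $\tau=\tau(s)$. Let $\mathcal C$ be the virtual network consisting of:

- the bulk of $\mathcal A$;
- a *trunk* of capacity $c_L$ between the gateways of each two-gateway pocket $L$;
- a *reserve edge* of capacity $3/q$ between every two gateways.

By Lemma 4(ii) and the one-gateway bound, the access tunnels, bulk, and trunks together cost no more than $\mathcal A$.

*Lemma 5:* For every $T\in\mathcal T$, the network $\mathcal C$ supports simultaneous flows with net supplies $t_{ij}(\beta_i-\beta_j)$ for $i<j$.

*Proof:* Increase the diagonal of $T$ until its row sums equal the $R_i$. Then $T$ is the law of a random pair $(i,j)$ of terminals.

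Take any lengths $\ell\ge0$ on $\mathcal C$. Let $D$ be the resulting distance and $\Delta$ the largest distance between gateways. Let $W(i,j)$ be the least $\ell$-cost of a flow with net supply $\beta_i-\beta_j$. Put

$$U=\sum_{e\text{ in the bulk}}x_e\ell_e+\sum_Lc_L\,D(a_L,b_L),$$

where $L$ ranges over the two-gateway pockets and $a_L<b_L$ are their gateways. Some reserve edge has length at least $\Delta$, so the $\ell$-cost of $\mathcal C$ is at least $U+3\Delta/q$. By duality, it suffices to prove

$$\tfrac12\,\mathbb E\,W(i,j)\le U+3\Delta/q.\tag{7}$$

We do this by constructing a different matrix and different lengths for $\mathcal A$, and applying (1) there.

*Step 1: Positions.* A *position* is a gateway or a triple $P=(a,b,\xi)$, where $a<b$ are gateways and $\xi\in[0,1]$. For a triple and a gateway $g$, put

$$D(P,g)=\min\{\xi D(a,b)+D(a,g),\ (1-\xi)D(a,b)+D(b,g)\}.$$

For any two positions, put $\hat D(P,P')=\min_{g\in S}[D(P,g)+D(P',g)]$. This is at most $2\Delta$.

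Call terminal $i$ *fixed* if $\beta_i$ is concentrated on one gateway. That gateway is its only admissible position, with charge $A_i=0$. Any other terminal lies in a pocket with gateways $a<b$. Its admissible positions are the triples $P=(a,b,\xi)$, with charge $A_i(P)=D(a,b)\chi(z_i,\xi)$.

By duality for minimum cost flow, there are functions $\phi_{ij}$ on $S$, 1-Lipschitz for $D$, such that $W(i,j)=\langle\phi_{ij},\beta_i-\beta_j\rangle$. Choose them with $\phi_{ji}=-\phi_{ij}$ and $\phi_{ii}=0$. We claim that $i$ has an admissible position $P_{ij}$ with

$$D(P_{ij},g)\ge\langle\phi_{ij},\beta_i\rangle+A_i(P_{ij})-\phi_{ij}(g)\qquad\forall g\in S.\tag{8}$$

For fixed $i$, this is the Lipschitz condition. Otherwise, the Lipschitz condition lets us choose $\xi\in[0,1]$ with

$$\phi_{ij}(a)+\xi D(a,b)=\phi_{ij}(b)+(1-\xi)D(a,b).$$

Averaging the two sides with weights $1-z_i$ and $z_i$ shows that their common value is $\langle\phi_{ij},\beta_i\rangle+A_i(P_{ij})$. Inequality (8) follows from the definition of $D(P_{ij},g)$.

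Adding (8) for $(i,j)$ and $(j,i)$ gives

$$\hat D(P_{ij},P_{ji})\ge W(i,j)+A_i(P_{ij})+A_j(P_{ji}).$$

Round every coordinate $\xi$ down to a multiple of $1/q$, and call the rounded positions $P$ and $P'$. This changes $\hat D$ by at most $2\Delta/q$ and each charge by at most $\Delta/q$. Since $T$ is symmetric,

$$\tfrac12\,\mathbb E\,W(i,j)\le\tfrac12\,\mathbb E\,\hat D(P,P')-\mathbb E\,A_i(P)+2\Delta/q.\tag{9}$$

The random positions $P$ and $P'$ have the same law $\nu$, supported on at most $s^2q$ positions.

*Step 2: One position per terminal.* So far, the position of a terminal depends on its partner. We construct another coupling $\Pi$ of the distributions $R$ and $\nu$. Fixed terminals keep their positions.

For each pair $a<b$, consider the nonfixed terminals with these gateways. A *block* consists of those that lie in the same pocket and have the same value of $z$. Each block has mass at most $\tau$. Order these terminals by $z$, keeping each block consecutive. Order the positions $(a,b,\xi)$ by $\xi$. The two lists have equal total mass, and we couple them in order.

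We have $\chi(z,\xi)=z+\xi-2z\xi$, and the ordered coupling maximizes the expectation of $z\xi$. Hence, the expected charge under $\Pi$ is at most $\mathbb E\,A_i(P)$.

For a nonfixed terminal $i$, let $Q_i$ be the lowest position coupled to its block. For a fixed terminal, let $Q_i$ be its gateway. For each pair $a<b$, at most $q$ blocks are coupled to more than one position. So, under $\Pi$, a terminal $i$ is paired with a position other than $Q_i$ with probability at most

$$\eta:=s^2q\tau=\frac1{4q}.$$

Charges lie in $[0,\Delta]$, and therefore

$$\sum_iR_iA_i(Q_i)\le\mathbb E\,A_i(P)+\eta\Delta.\tag{10}$$

*Step 3: A new matrix.* Given $(P,P')$, independently draw terminals $i'$ from $\Pi(\cdot\mid P)$ and $j'$ from $\Pi(\cdot\mid P')$. The law $T'$ of $(i',j')$ is symmetric with row sums $R_i$, so $T'\in\mathcal T$.

Given $P$, $P'$, and $i'$, the probability that $j'$ lies in a specified two-gateway pocket is at most $\tau/\nu(P')$. Averaging over $P'$ shows that $i'$ and $j'$ share a two-gateway pocket with probability at most $s^2q\tau=\eta$.

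Thus, with probability at least $1-3\eta$, we have $P=Q_{i'}$ and $P'=Q_{j'}$, and the two terminals do not share a two-gateway pocket.

*Step 4: New lengths.* In a pocket with gateways $a<b$, the coordinate $\xi$ of $Q_i$ is a nondecreasing function of $z_i\in(0,1)$. Extend it to a function $\psi$ as in Lemma 4(i). Give each edge $vv'$ meeting this pocket the length $D(a,b)\,|\psi(z_v)-\psi(z_{v'})|$. Give the edges meeting one-gateway pockets length zero, and keep $\ell$ on the bulk.

By Lemma 4(i), the cost of $\mathcal A$ under these lengths is exactly $U+\sum_iR_iA_i(Q_i)$. Let $D'$ be the new distance.

Crossing a pocket from $a$ to $b$ takes length at least $D(a,b)$. Hence $D'\ge D$ between gateways. A path from terminal $i$ that first leaves its pocket at $g$ has, by then, length at least $D(Q_i,g)$. Consequently, $D'(i,j)\ge\hat D(Q_i,Q_j)$ for terminals in different pockets. This also holds within a one-gateway pocket, where the right side is zero.

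The network $\mathcal A$ routes $T'$. Step 3 and (1) now give

$$\tfrac12\,\mathbb E\,\hat D(P,P')\le\tfrac12\,\mathbb E\,D'(i',j')+3\eta\Delta\le U+\sum_iR_iA_i(Q_i)+3\eta\Delta.$$

Together with (9) and (10), this bounds the left side of (7) by $U+(2/q+4\eta)\Delta=U+3\Delta/q$. ∎

*Proof of the first statement of Theorem 1:* Round each $\beta_i$ to a profile by moving mass at most $1/q$ toward the gateway nearer to $i$. The access cost does not increase. The corrections to the flows of Lemma 5 fit on the reserve edges if their capacity is increased by $\sum_iR_i/q=1/q$.

Let $\sigma$ assign each terminal to its profile, and assign nonterminals arbitrarily. Let $R_\theta$ be the total mass with profile $\theta$. Round it up to a multiple $\mu_\theta$ of $1/(q|\Theta|)$. Then (4) holds and $\sum_\theta\mu_\theta\le1+1/q\le2$.

For $M\in\mathcal M$, put

$$M'_{\theta\theta'}=M_{\theta\theta'}\min\{R_\theta/\mu_\theta,\ R_{\theta'}/\mu_{\theta'}\},$$

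with $0/0=0$. Its row sums are at most $R_\theta$. Spreading its entries proportionally over the terminals gives a matrix in $\mathcal T$, so the core supports the flows for $M'$.

The entries of $M-M'$, summed over unordered pairs of distinct profiles, total at most $\sum_\theta(\mu_\theta-R_\theta)\le1/q$. Another $1/q$ on each reserve edge carries them. This proves (5).

The reserve edges now have capacity $5/q$ and cost at most $\binom s2\cdot2\Lambda\cdot5/q\le\epsilon$. The total cost is at most $1+15\epsilon$. Both $s$ and $q$ are bounded in terms of $h$ and $\epsilon$. ∎

### B. Proof of Theorem 1: Planar Networks

Lay the core just constructed in $G$. It is a vector $y$ with $w\cdot y\le16$. For each $M\in\mathcal M$, the flows in (5) decompose into paths between gateways of total value at most $\frac12\sum_\theta\mu_\theta\le1$. The following lemma therefore supplies a solution of the overlay version. Its routers are the places of the virtual vertices.

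*Lemma 6:* Let $G$ be planar, let $S$ consist of $s$ nodes within distance $\Lambda$ of $r$, and let $w\cdot y\le16$. There is a virtual network of cost at most $w\cdot y+\epsilon$ that routes every demand on $S$ of total at most 1 that $y$ routes. Its number of vertices is bounded in terms of $s$, $\Lambda$, and $\epsilon$.

*Proof:* We temporarily allow virtual vertices to be placed at interior points of links, viewed as segments.

*Neighborhoods of paths.* Let $P_1,\dots,P_s$ be the paths from $r$ to the gateways in a shortest path tree, and let $B$ be their union. For $\rho>0$, let $U_j$ contain the nodes within distance $\rho$ of $P_j$ but of no earlier path. Let $U=\bigcup_jU_j$. A *seam* is a link between two different sets among $U_1,\dots,U_s,N\setminus U$.

Apply Lemma 1 to the $s$ functions $d(\cdot,P_j)$. We obtain $\rho$ with

$$\frac{\epsilon}{6s}e^{-288s/\epsilon}\le\rho\le\frac{\epsilon}{6s},\qquad\rho\cdot y(\text{seams})\le\frac{\epsilon}{18}.$$

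Choose $\omega$ uniformly in $[0,1)$. Map $v\in U_j$ to the point $\pi(v)$ of $P_j$ at distance $\rho\lfloor d(r,v)/\rho+\omega\rfloor$ from $r$, or to the end of $P_j$ if the path is shorter. Then $d(v,\pi(v))\le3\rho$, and there are at most $s(\Lambda/\rho+2)$ image points.

For a link $vv'$ inside $U_j$,

$$\mathbb E\,d(\pi(v),\pi(v'))\le|d(r,v)-d(r,v')|\le w_{vv'}.$$

Fix $\omega$ so that mapping these links does not increase their total cost.

*The outside is a disk.* Extend $B$ to a tree $B^+$ spanning $U$ by a shortest path forest grown from $B$. Each node of $U$ is within distance $\rho$ of its *foot*, the node where its forest path meets $B$.

A walk around $B^+$ in the plane meets the links of $\partial U$ in a cyclic order. The feet of their ends in $U$ occur in order along a closed walk around $B$, which has length at most $2s\Lambda$. We can therefore split the cyclic order into $p=\lceil2s\Lambda/\rho\rceil+3$ consecutive groups, some possibly empty, so that the feet in each group are within $\rho$ of one another. The ends in $U$ of one group are then within $3\rho$ of one another.

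Contract $B^+$ and discard loops. Replace the resulting vertex by a cycle $o_1,\dots,o_p$ of zero-capacity edges, attaching group $j$ to $o_j$. This gives a connected plane network $H$ in which the cycle bounds a face. Place $o_j$ at one of the ends in $U$ of its group, or at $r$ if the group is empty.

Form a virtual network from $H$ and the image points as follows.

- A link inside $U$ becomes an edge of the same capacity between the images of its ends.
- A link $vv'$ of group $j$, with $v\in U$, becomes an edge $\pi(v)o_j$ followed by the edge $o_jv'$ of $H$. Both have the capacity of the link.
- Each gateway $g$ gets its own vertex, joined to $\pi(g)$ by an edge of capacity 1.

This network routes all the required demands. Each seam has been lengthened by at most $9\rho$. The cost is thus at most

$$w\cdot y+9\rho\,y(\text{seams})+3\rho s\le w\cdot y+\epsilon.$$

*Shrinking the disk.* The rest of the network meets $H$ only at $o_1,\dots,o_p$. It remains to replace $H$ by a small network, of no greater cost, that routes every demand among these vertices that $H$ routes.

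For a set $I$ of these vertices, let $\kappa(I)$ be the minimum capacity of a cut in $H$ separating $I$ from the others. The function $\kappa$ is symmetric and submodular. In (F3), it suffices to test cuts with both sides connected, and such cuts split the cycle into intervals. A demand is therefore routable exactly when its value across every interval $I$ is at most $\kappa(I)$.

With indices modulo $p$, let $\kappa_{j,l}=\kappa(\{o_{j+1},\dots,o_l\})$ and $\kappa_{j,j}=0$. Thus $\kappa_{j,l}=\kappa_{l,j}$. For $j\ne l$, define

$$M^*_{jl}=\tfrac12\left(\kappa_{j,l}+\kappa_{j-1,l-1}-\kappa_{j-1,l}-\kappa_{j,l-1}\right).$$

Submodularity gives $M^*_{jl}\ge0$. For $I=\{o_1,\dots,o_i\}$, telescoping gives

$$\sum_{j\le i<l\le p}M^*_{jl}=\tfrac12\left(\kappa_{i,p}+\kappa_{0,i}\right)=\kappa(I).$$

By rotation, the same holds for every interval. Hence, $H$ routes $M^*$.

Now route $M^*$ on shortest paths of $H$, breaking ties consistently so that any two paths meet in a subpath or not at all. Let $y^*$ be the resulting load. Its cost is at most that of $H$, because $H$ routes $M^*$.

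Under $y^*$, every cut separating an interval $I$ from the other $o_j$ has capacity at least $\kappa(I)$, because $M^*$ crosses it. By (F3), $y^*$ routes every demand among the $o_j$ that $H$ routed.

The union of these paths has $O(p^4)$ branch vertices. Delete unused edges and unused vertices, and suppress the vertices of degree two, always keeping the $o_j$. This leaves $O(p^4)$ vertices and does not increase the cost.

*Returning to nodes.* Choose a uniform point on each link of $G$. Move every virtual vertex placed inside that link to the endpoint on its own side of the chosen point. This maps each path to a walk of the same expected length. Some choice therefore places all vertices at nodes without increasing the cost. ∎

### C. Proof of Theorem 2

After scaling, the plans fit within $u$. Each plan is robust, so the throughput is at most $\lambda_{\rm OPT}$.

The vector $u/\lambda_{\rm OPT}$ is robust. By Theorem 1, the plan chosen in each iteration satisfies $w\cdot x^p\le(1+\epsilon)(w\cdot u)/\lambda_{\rm OPT}$. The update increases $w\cdot u$ by $\epsilon\alpha_p\,w\cdot x^p$. Let $A$ be the sum of the weights before scaling. At termination,

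$$w\cdot u\le m\exp\!\big(\epsilon(1+\epsilon)A/\lambda_{\rm OPT}\big).$$

Since $1+\epsilon c\ge(1+\epsilon)^c$ for $c\in[0,1]$, we also have $w_eu_e\ge(1+\epsilon)^{load_e/u_e}$ for every link. Apply this to the most loaded link, and use $\ln m\le\epsilon^2\,scale$. We obtain

$$\frac A{scale}\ge\frac{\ln(1+\epsilon)-\epsilon^2}{\epsilon(1+\epsilon)}\,\lambda_{\rm OPT}\ge(1-3\epsilon)\lambda_{\rm OPT}.$$

Each iteration adds $u_e$ to the load of some link $e$, so there are at most $m\Gamma$ iterations. The constraints of the linear programs do not involve $w$. Taking basic solutions therefore keeps all numbers of polynomial size. ∎

### D. Proof of Theorem 3

We omit the normalization $R(N)=1$, which does not affect the ratio. Let $a,b,c$ be the nodes of one side, each with bound 2. Call the other $h$ nodes *leaves*, and give each the bound $3/h$. Every link has capacity $3/h$, so the total capacity is 9.

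*The optimal scheme has throughput at least 1.* Fix $T$. For a leaf $i$, put $v_i=3/h-t_{ia}-t_{ib}-t_{ic}$. Route traffic between a leaf and $a$, $b$, or $c$ directly. Split traffic between two leaves equally over $a,b,c$.

Link $ia$ has at least $2v_i/3+t_{ib}+t_{ic}$ capacity left, and similarly for the other two links of $i$. Leaf $i$ can therefore provide a path from $a$ to $b$ of bandwidth $v_i/3+t_{ic}$, together with the two analogous paths.

Summed over the leaves, these paths form a triangle on $a,b,c$. Let $X_g=\sum_it_{ig}$, summed over the leaves. The triangle's capacity at $a$ is

$$\tfrac23(3-X_a-X_b-X_c)+X_b+X_c\ge2-X_a\ge t_{ab}+t_{ac}.$$

The same holds at $b$ and $c$. By (F3), the triangle routes the remaining traffic.

*Every plan uses total capacity at least $11-6k/h$.* Take $\beta_i(g)=0$ when $g$ is not a gateway. Put $B_g=(3/h)\sum_i\beta_i(g)$, summed over the leaves, and $B=B_a+B_b+B_c\le3$.

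Consider the matrix with $t_{ab}=2$ and $t_{ci}=2/h$ for every leaf $i$. The net supplies at $a$ show that the core has capacity on $\partial\{a\}$ at least

$$2\beta_a(a)-2\beta_b(a)-2\beta_c(a)+\tfrac23B_a.$$

On the same cut, the access tunnels of $a,b,c$ use at least

$$2(1-\beta_a(a))+2\beta_b(a)+2\beta_c(a).$$

The sum is $2+\frac23B_a$. The corresponding bounds hold at $b$ and $c$, and the three cuts partition the links. So the core and these tunnels use at least $6+\frac23B$.

The access tunnel of a leaf uses at least one link if it ends at $a$, $b$, or $c$, and at least two if it ends at another leaf. At most $k$ leaves are gateways themselves. These tunnels thus use at least $B+2(3-B-3k/h)$.

The total is at least $12-B/3-6k/h\ge11-6k/h$. Summing the constraints $\sum_p\alpha_px^p\le u$ over all links gives $\sum_p\alpha_p\le9/(11-6k/h)$. ∎
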